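# Least Squares and Logistic Regression with Interior Predictions Are Minimax Optimal, up to Constants, for Proper Agnostic Learning of Every Class

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study Haussler's decision theoretic model of learning, in which the distribution of the examples is arbitrary and the learner must return a rule from a given space $H$. We consider real-valued rules and smooth losses of exponential family form, with predicted means bounded away from the ends of the outcome range. Examples are the quadratic loss with predictions in $[-1,1]$ and outcomes in $[-b,b]$ for any $b>1$, and the logistic loss with bounded log odds. For these losses, and for every $H$, convex or not, empirical risk minimization attains the minimax regret at every sample size, up to a factor that depends only on the loss. Its sample complexity is also optimal at every confidence level $1-\delta\ge 7/8$, up to such factors in the accuracy and the sample size. The minimax regret has the same order as the worst case expected amount by which the minimal empirical risk underestimates the minimal true risk, and the same order as an explicit local Rademacher complexity. If predictions may reach the ends of the outcome range, the optimality fails.

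## 1 Introduction

Haussler [Hau92] extended the PAC model to general decision problems and gave one recipe for solving them: show that empirical risks converge uniformly, then minimize the empirical risk. He left lower bounds on the sample size to future work. For the discrete loss the recipe is now known to be optimal up to constants, when regret is measured additively. For regression, several things have stood in the way of such a conclusion.

1. Upper and lower bounds in terms of dimensions or covering numbers usually match only for the worst space of a given size, or under regularity assumptions. They do not settle the sample size needed for a particular space.

2. When the true regression function is assumed to lie in $H$, least squares can converge polynomially more slowly than the best method [BM93] [Cha14].

3. When $H$ is not convex, as with neural nets, the rate depends on how distant rules can be made to tie in risk [LBW98]. Covering numbers do not record this.

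We show that in Haussler's own model, for the losses described below, the recipe loses only constant factors, whatever the space $H$.

### 1.1 Overview of the framework

Examples $(x,y)$ are drawn independently from an unknown distribution $P$ on $X\times Y$. A decision rule maps instances to actions, and action $a$ incurs the loss $l(y,a)$. The *regret* of a rule is its expected loss minus the least expected loss attainable in $H$. Two features of the model matter here. Learning is *agnostic*: every $P$ is allowed. It is also *proper*: the rule returned must belong to $H$.

We treat losses of the form $\Phi(a)-ya$, up to a term that does not involve the action. This is the form of the negative log likelihood in a one-parameter exponential family, where $\Phi'(a)$ is the predicted mean. We require $\Phi$ to be smooth and the predicted means to stay strictly inside the range of the outcomes.

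### 1.2 Summary and discussion of the results

Define the *optimism* to be the expected amount by which the least empirical risk in $H$ falls below the least true risk, maximized over $P$. Theorem 1 says that four quantities agree up to constant factors at each sample size: the minimax regret, the rate of one-sided relative uniform convergence of regrets, the optimism, and a local Rademacher complexity. In particular, empirical risk minimization is minimax optimal. Theorem 2 gives the corresponding statement about sample complexity at high confidence. The constants do not depend on $X$ or $H$, and there are no logarithmic or additive terms.

For regular parametric models, the asymptotic equality of the optimism and the regret of maximum likelihood underlies Akaike's criterion [Aka73]; see also [BM07]. Theorem 1 shows that a worst case form of this relation holds for all spaces, and that no proper method improves on it by more than a constant factor.

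Upper bounds through local and offset Rademacher complexities are due to [BBM05] [Kol06] [LRS15]. The closest optimality result we know is that of Lecué and Mendelson [LM13]. For subgaussian classes under convexity type assumptions, they show that least squares is optimal at exponentially high confidence, and at constant confidence when Sudakov's inequality is sharp for the class. Kur and Rakhlin [KR21] give lower bounds for least squares itself on convex classes. Rakhlin, Sridharan and Tsybakov [RST17] show that misspecification can slow the minimax rate for large classes, and give rates under entropy growth conditions. Shalev-Shwartz et al. [SSSS10] show, with a polynomial loss in the rate, that learnability forces the optimism to vanish. They also show that empirical risk minimization can fail for general losses. We know of no earlier constant factor optimality theorem for least squares or logistic regression over an arbitrary space.

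Methods that may return rules outside $H$ can do better [RST17] [Men19]. Our lower bounds do not apply to them.

### 1.3 Overview of methods used

The lower bound is a Bayesian calculation with Rubin's bootstrap weights [Rub81] as the prior. Different sample sizes are compared by iterated resampling, using the count of ancestors familiar from population genetics [Kin82].

The main work is to show that small optimism forces uniform convergence. We cover the nearly optimal rules in two stages. The first compares the empirical process with a Gaussian one, using Lindeberg's method and a smoothed maximum as in [Cha05] [CCK13], but with multiplicative error. The second uses Fano's inequality as in [YB99], together with the device of conditioning until a posterior stops moving [Mon08].

### 1.4 Organization of the paper

Section 2 states the main results. Section 3 gives the lower bound and Section 4 the covers. Sections 5 and 6 prove Theorems 1 and 2. Section 7 gives examples, including one showing that the condition on the range cannot be dropped. The appendix lists the standard inequalities (F1)–(F6) that we use and proves two technical lemmas.

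### 1.5 Notational conventions

We write $l_h(x,y)=l(y,h(x))$ and $Pf=\int f\,dP$, and set
$$r_h(P)=Pl_h,\qquad r^*(P)=\inf_{h\in H}r_h(P),\qquad \Delta_P(h)=r_h(P)-r^*(P).$$
Let $H_s(P)=\{h\in H:\Delta_P(h)\le s\}$. A sample $\vec z=(z_1,\dots,z_m)$ has empirical distribution $P_{\vec z}$, and $\hat r_h,\hat r^*,\hat\Delta$ denote the above quantities for $P_{\vec z}$. With independent uniform signs $\sigma_i$, put $S_\sigma(h)=\frac1m\sum_i\sigma_il_h(z_i)$.

Learning methods may be randomized. We assume that points of $X$ are measurable and that $H$ is nonempty and countable. Countability serves only for measurability, and adding pointwise limits to $H$ changes none of the suprema or infima over $H$.

The letters $c,C$ denote positive constants that depend only on the parameters $\kappa,\Lambda$ of Definition 1. They may change from line to line.

## 2 Optimal learning by optimization

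**Definition 1** Let the action space be $[-1,1]$ and let $\{-1,1\}\subseteq Y\subseteq[-1,1]$. A loss is *regular*, with parameters $0<\kappa\le1\le\Lambda$, if
$$l(y,a)=\Phi(a)-ya,$$
where $\Phi$ is convex and differentiable, $|\Phi'|\le1-\kappa$, and $\Phi'$ is $\Lambda$-Lipschitz.

Adding a function of $y$ to the loss, or rescaling the loss, actions or outcomes, does not affect our conclusions. Hence the following are covered.

- The quadratic loss with $|a|\le1$ and outcomes in $[-b,b]$, where $b>1$. Here $\Phi(a)=a^2/2b$ and $\kappa=1-1/b$.
- The logistic loss with log odds $ba\in[-b,b]$. Here $\Phi'(a)=\tanh(ba/2)$. This is the cross entropy loss with probabilities bounded away from 0 and 1.
- The discrete loss for $\{-1,1\}$-valued rules and outcomes, with $\Phi=0$.

**Definition 2** For samples of size $m$, let
$$R^*(m)=\inf_{\mathcal A}\sup_P\mathbf E\,\Delta_P(\mathcal A(\vec z)),\qquad U(m)=\sup_P\mathbf E\sup_{h\in H}\big(\Delta_P(h)-2\hat\Delta(h)\big),$$
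$$G(m)=\sup_PG_P(m),\quad G_P(m)=r^*(P)-\mathbf E\,\hat r^*,\qquad T_K(m)=\sup_{\vec z}\mathbf E_\sigma\sup_{h\in H}\big(KS_\sigma(h)-\hat\Delta(h)\big).$$
The infimum is over learning methods with values in $H$. The supremum over $\vec z$ is over samples with outcomes $\pm1$.

Thus $R^*$ is the minimax regret, $G$ is the optimism, and $T_K$ is a local Rademacher complexity.

**Theorem 1** *For every regular loss, every space $H$ and every $m\ge1$, the quantities $R^*(m)$, $U(m)$, $G(m)$ and $T_3(m)$ are within a factor $C$ of one another. In particular, any method that returns a rule with $\hat\Delta\le\tau$ has expected regret at most $CR^*(m)+2\tau$ under every $P$.*

**Theorem 2** *Let the loss be regular, $\epsilon>0$ and $0<\delta\le1/8$. Suppose some method with values in $H$, given $m\ge1$ examples, has regret at most $\epsilon$ with probability at least $1-\delta$ under every $P$. Then for every $P$ and every sample size $n\ge Cm$, with probability at least $1-\delta$,*
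$$\Delta_P(h)\le2\hat\Delta(h)+C\epsilon\quad\text{for all }h\in H.$$

The loss is regular in Sections 3–6. Let $D=\sup_{x,h,h'}|h(x)-h'(x)|\le2$. Both theorems are trivial if $D=0$, so assume $D>0$. From the bound on $\Phi'$,
$$|l_h-l_{h'}|\le2|h-h'|\le2D,\qquad\text{and}\qquad|l_h-l_{h'}|\ge\kappa|h-h'|\ \text{ when }y=\pm1.\tag1$$
Since $\Phi'$ is nondecreasing and $\Lambda$-Lipschitz,
$$\frac{(\Phi'(b)-\Phi'(a))^2}{2\Lambda}\le\Phi(b)-\Phi(a)-\Phi'(a)(b-a)\le(\Phi'(b)-\Phi'(a))(b-a).\tag2$$

## 3 The optimism as a lower bound on the regret

Fix $P$ and draw $\xi_1,\dots,\xi_n$ independently from $P$. For a nonnegative vector $w$ define
$$\Psi(w)=\mathbf E\sup_h\Big(\sum_jw_j\big(r_h(P)-l_h(\xi_j)\big)-\Delta_P(h)\Big).$$
This function is convex and symmetric, and $\Psi(0)=0$. By Jensen's inequality, setting a coordinate to zero cannot increase it. With convexity, this shows that $\Psi$ is nonnegative and nondecreasing in each coordinate.

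If $w$ is a probability vector, then $\Psi(w)=r^*(P)-\mathbf E\,r^*(\sum_jw_j\delta_{\xi_j})$. If it has at most $k\le n$ nonzero entries, averaging over permutations of $k$ coordinates that contain them gives
$$\Psi(w)\ge G_P(k).\tag3$$
In particular, $G$ is nonincreasing. It cannot decrease faster than $1/m$.

**Lemma 1** *If $k\le n$ then $kG(k)\le14\,nG(n)$. Moreover $D\le28\,nG(n)/\kappa$ for all $n$.*

*Proof.* Let $P_0=P$, and let $P_{j+1}$ be the empirical distribution of $n$ draws from $P_j$. Then $r^*(P)-\mathbf E\,r^*(P_J)\le JG(n)$.

Each draw after the first generation copies a uniformly chosen parent in the previous generation. Hence $P_J=\sum_iw_i\delta_{\xi_i}$, where the $\xi_i$ form the first generation and $w$ is independent of them. The support of $w$ is the set of ancestors of generation $J$.

The expected number of distinct parents of $b\le n$ individuals is
$$n\big(1-(1-1/n)^b\big)\le b-\binom b2\frac1n+\binom b3\frac1{n^2}\le b-\frac{(b-1)^2}{3n}.$$
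So if $v$ is the expected number of ancestors minus one, a step backward replaces $v$ by at most $v-v^2/3n$. This increases $1/v$ by at least $1/3n$. Initially $v\le3n$, so at the first generation $v\le3n/J$.

Take $J=\lceil6n/k\rceil\le7n/k$. By Markov's inequality, $w$ has at most $k$ nonzero entries with probability at least $1/2$. Now (3) gives $G_P(k)/2\le JG(n)$, which is the first claim.

For the second, fix $x$, and let $a$ and $b$ be the infimum and supremum of $h(x)$ over $H$. Let $P$ be uniform on $(x,1)$ and $(x,-1)$. A rule $h$ exceeds the least loss on the first of these by at least $\kappa(b-h(x))$, and on the second by at least $\kappa(h(x)-a)$. Hence $G(1)\ge\kappa(b-a)/2$, and so $G(1)\ge\kappa D/2$. Apply the first claim with $k=1$. □

**Lemma 2** $R^*(m)\ge cG(m)$.

*Proof.* Fix $P$ and let $n=\lceil16e^{32}\rceil m$. Draw $w$ uniformly from the probability simplex, independently of the $\xi_j$. Let the unknown distribution be $Q=\sum_jw_j\delta_{\xi_j}$, so that $\mathbf E\,r^*(Q)=r^*(P)-\mathbf E\Psi(w)$.

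Generate the sample by drawing $m$ indices from $w$, and show the learner these indices as well as the examples. Let $N_j$ count the draws of index $j$. The vector $N$ is uniform on the nonnegative integer vectors with sum $m$, and the posterior mean of $w_j$ is $(1+N_j)/(n+m)$. The unseen $\xi_j$ still have law $P$. So the posterior mean of $r_h(Q)$ is
$$r_h(P)+\sum_jw'_j\big(l_h(\xi_j)-r_h(P)\big),\qquad w'_j=\frac{1+N_j}{n+m}\,1_{N_j>0}\le\frac{2N_j}n.$$
The learner returns a member of $H$, so its expected risk is at least $r^*(P)-\mathbf E\Psi(w')$. Therefore
$$R^*(m)\ge\mathbf E\Psi(w)-\mathbf E\Psi(2N/n).\tag4$$

We compare the two terms using a different coupling of $w$ and $N$. Write $w_j=e_j/\sum_ie_i$ with independent standard exponentials $e_j$. Let $N'_j=\lfloor e_j/32\rfloor$ and $M=\sum_jN'_j$. The $N'_j$ are independent geometric variables, and they are independent of the remainders $e_j-32N'_j$. So given $M$ and the remainders, $N'$ is uniform on the vectors with sum $M$.

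The event $E=\{M\ge m,\ \sum_je_j\le4n\}$ is determined by $M$ and the remainders. Since $M$ dominates a binomial variable with mean at least $16m$, Chebyshev's and Markov's inequalities give $\Pr(E)\ge1/2$.

On $E$, regard $N'$ as $M$ balls in $n$ boxes and keep a random $m$ of them. Deleting one random ball takes the uniform law for one sum to the uniform law for the next. Hence, conditionally on $E$, the resulting vector has the law of $N$. It satisfies $2N_j/n\le e_j/16n\le w_j/4$. Thus
$$\mathbf E\Psi(2N/n)\le\mathbf E\big(\Psi(w/4)\mid E\big)\le\tfrac12\mathbf E\Psi(w).$$
By (3) and (4), $R^*(m)\ge G_P(n)/2$. Take the supremum over $P$ and use Lemma 1. □

## 4 Covering the nearly optimal rules

For $h\in H_s(P)$ we have $r_h-\hat r_h\le s+r^*-\hat r^*$. Hence, for samples of size $k$,
$$\mathbf E\sup_{h\in H_s(P)}(r_h-\hat r_h)\le s+G(k).\tag5$$
This bound is too weak to control empirical risk minimization, which needs a small multiple of $s$ on the right. We will obtain such a multiple by enlarging the sample by a constant factor.

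For finite $F\subseteq H$, let $\gamma_P(F)$ be the expected maximum of a centered Gaussian vector with the same covariances as $(l_h)_{h\in F}$ under $P$. The next lemma is proved in Section 9.2.

**Lemma 3** *If $F\subseteq H_s(P)$ is finite and nonempty and $k\ge1$, then*
$$\gamma_P(F)\le2\sqrt k\,(s+G(k))+8D\ln|F|/\sqrt k.$$

Below, $\mu$ is a distribution on $X$ and $\|\cdot\|$ is the norm of $L^2(\mu)$.

**Lemma 4** *There is a constant $C_1$ with the following property. Let $P$ have outcomes $\pm1$ and marginal $\mu$. If $G(k)\le s$ and $ks\ge D$, then $H_s(P)$ is covered by at most $e^{ks/D}$ balls of radius $\sqrt{C_1Ds}$ centered in $H_s(P)$.*

*Proof.* Otherwise there is a set $F\subseteq H_s(P)$ of $\lfloor e^{ks/D}\rfloor+1$ rules whose pairwise squared distances exceed $C_1Ds$. Then $ks/D\le\ln|F|\le2ks/D$, and Lemma 3 gives $\gamma_P(F)\le20\sqrt k\,s$.

The risks of two rules in $F$ differ by at most $\min(s,2D)$. By (1), the difference of their losses therefore has variance at least $(\kappa^2C_1-2)Ds$. Sudakov's inequality (F1) gives $\gamma_P(F)\ge c\sqrt{\kappa^2C_1-2}\,\sqrt k\,s$. This is a contradiction if $C_1$ is large. □

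The constant $C_1$ is large, so these balls must be subdivided. Write $q_h=\Phi'\circ h$. Let $P_h$ be the distribution under which $x\sim\mu$ and $y=\pm1$ has conditional mean $q_h(x)$. By (2), $h$ is an optimal rule for $P_h$.

**Lemma 5** *Let $u>0$, $h_0\in H$ and $F\subseteq H$, with $\|h-h_0\|^2\le u$ for all $h\in F$. For integers $k,J\ge1$ put*
$$\rho^2=16\Lambda\Big(G(k)+\frac{2\Lambda u}{\kappa\sqrt J}\Big).$$
*Then there is $F_0\subseteq F$ with $\ln|F_0|\le2Jk\Lambda^2u/\kappa+2$ such that every $h\in F$ has $\|q_h-q_g\|\le\rho$ for some $g\in F_0$.*

*Proof.* It suffices to bound the size of any finite $F_0\subseteq F$ whose functions $q_g$ are more than $\rho$ apart. Choose $g$ uniformly from $F_0$. Given $g$, draw $z_j=(x_j,y_j)$, $j\ge1$, independently from $P_g$. Let $\bar q_t=\mathbf E(q_g\mid z_1,\dots,z_t)$, and let $\bar P_t$ be the posterior mean of $P_g$.

The martingale $\bar q_t$ has orthogonal increments, and $\mathbf E\|q_g-q_{h_0}\|^2\le\Lambda^2u$. So there is a fixed $t\in\{0,k,\dots,(J-1)k\}$ such that
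$$\mathbf E\|\bar q_j-\bar q_t\|^2\le\Lambda^2u/J\quad\text{for }t\le j\le t+k.\tag6$$

We alter the outcomes $y_j$, $t<j\le t+k$, using independent coins. Let $a=\bar q_{j-1}(x_j)$ and $b=\bar q_t(x_j)$. If $a>b$, change an outcome $1$ to $-1$ with probability $(a-b)/(1+a)$. If $a<b$, change $-1$ to $1$ with probability $(b-a)/(1-a)$. Both probabilities are at most $|a-b|/\kappa$. Call the result $z'_j=(x_j,y'_j)$.

Given the earlier examples and coins, $z'_j$ has law $\bar P_t$. Hence, given $z_1,\dots,z_t$, the $k$ altered examples are independent with law $\bar P_t$. Since $g\in H$, the definition of $G$ gives
$$\mathbf E\,r^*(\bar P_t)-G(k)\le\frac1k\sum_j\mathbf E\,l_g(z'_j)=\mathbf E\,r_g(P_g)+\frac1k\sum_j\mathbf E\,(y_j-y'_j)g(x_j).$$
We have $\mathbf E(y_j-y'_j)h_0(x_j)=0$, so $g$ may be replaced by $g-h_0$ in the last sum. The instance $x_j$ is independent of $g$ and the earlier examples. By Cauchy–Schwarz and (6), each term of that sum is at most
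$$\frac2\kappa\,\mathbf E\big(\|\bar q_{j-1}-\bar q_t\|\,\|g-h_0\|\big)\le\frac{2\Lambda u}{\kappa\sqrt J}.$$

On the other hand, (2) gives $r_h(P_g)-r_g(P_g)\ge\|q_h-q_g\|^2/2\Lambda$ for every $h$. Take the posterior mean and then the infimum over $h$. Since $\bar q_t$ minimizes the posterior squared error,
$$\mathbf E\,r^*(\bar P_t)-\mathbf E\,r_g(P_g)\ge\mathbf E\|\bar q_t-q_g\|^2/2\Lambda.$$
Together these bounds give $\mathbf E\|\bar q_t-q_g\|^2\le\rho^2/8$.

Thus with probability at least $1/2$ we have $\|\bar q_t-q_g\|\le\rho/2$, and then $\bar q_t$ identifies $g$. Also
$$\mathrm{KL}(P_g\,\|\,P_{h_0})\le\int\frac{(q_g-q_{h_0})^2}{1-q_{h_0}^2}\,d\mu\le\frac{\Lambda^2u}\kappa.$$
Fano's inequality (F5) gives $\frac12\ln|F_0|\le Jk\Lambda^2u/\kappa+\ln2$. □

The next lemma bounds the fluctuations within one of the resulting pieces.

**Lemma 6** *Let $\mu$ be the empirical distribution of $x_1,\dots,x_m$. For $g\in H$ and nonempty $F\subseteq H$,*
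$$\mathbf E_\sigma\sup_{h\in F}\frac1m\sum_i\sigma_i(h-g)(x_i)\le\frac e\kappa\Big(G(m)+\sup_{h\in F}\|h-g\|\,\|q_h-q_g\|\Big).$$

*Proof.* Generate each of $m$ examples from $P_g$ as follows. Choose an index $i$ uniformly. With probability $\kappa$ let the outcome be a fair sign. Otherwise let it be a sign with mean $q_g(x_i)/(1-\kappa)$.

Let $V_i$ be the sum of the fair signs at index $i$, and let $\sigma_i$ be the sign of $V_i$, with ties broken at random. The $\sigma_i$ are independent and uniform. They are also independent of the indices, the other outcomes and the $|V_i|$. The probability that exactly one fair sign falls at a given index is $\kappa(1-\kappa/m)^{m-1}$, so $b=\mathbf E|V_i|\ge\kappa/e$. For this sample,
$$\mathbf E(\hat r_g-\hat r_h\mid\sigma)=\frac bm\sum_i\sigma_i(h-g)(x_i)-\int\big(\Phi(h)-\Phi(g)-q_g\cdot(h-g)\big)d\mu.$$
By (2), the integral is at most $\|h-g\|\,\|q_h-q_g\|$. Since $g$ is optimal for $P_g$, we have $\mathbf E\sup_h(\hat r_g-\hat r_h)\le G(m)$. The result follows from Jensen's inequality. □

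We can now obtain the small multiple of $s$.

**Lemma 7** *For each $\theta>0$ there is $C_\theta$, depending only on $\theta,\kappa,\Lambda$, such that for every sample $\vec z$ of size $m$ with outcomes $\pm1$ and every $s\ge C_\theta G(m)$,*
$$\mathbf E_\sigma\sup_{h\in H_s(P_{\vec z})}S_\sigma(h)\le\theta s.$$

*Proof.* Let $P=P_{\vec z}$, with marginal $\mu$. Suppose first that $k\le m$ satisfies $G(k)\le s$ and $ks\ge D$. Let $J\ge1$ and $u=C_1Ds$.

By Lemmas 4 and 5, $H_s(P)$ is a union of pieces $F_1,\dots,F_N$ with centers $g_j\in H_s(P)$ such that, for $h\in F_j$,
$$\|h-g_j\|\le2\sqrt u,\qquad\|q_h-q_{g_j}\|\le\rho.$$
Because $D\le2$ and $ks\ge D$, we have $\ln N\le CJks/D$ and $\rho^2\le C(G(k)+s/\sqrt J)$.

Consider the centers first. By (F2) we may replace the signs by Gaussians at the cost of a constant factor. Subtracting from each $l_{g_j}$ its mean then costs at most $s/\sqrt m$, since these means lie within $s$ of one another. By Lemma 3,
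$$\mathbf E\max_jS_\sigma(g_j)\le\frac{2\big(\gamma_P(\{g_1,\dots,g_N\})+s\big)}{\sqrt m}\le CJ\sqrt{k/m}\;s.$$

Next let $W_j=\sup_{h\in F_j}(S_\sigma(h)-S_\sigma(g_j))$. By (1), the contraction inequality in (F2), and Lemma 6,
$$\mathbf EW_j\le C(G(m)+\rho\sqrt u)\le C\big(\sqrt{sG(k)}+J^{-1/4}s\big).$$
The coefficient vectors in $W_j$ have squared length at most $16u/m$. So by (F3),
$$\mathbf E\max_jW_j\le\max_j\mathbf EW_j+C\sqrt{u\ln N/m}\le\max_j\mathbf EW_j+C\sqrt{Jk/m}\;s.$$
Altogether,
$$\mathbf E\sup_{h\in H_s(P)}S_\sigma(h)\le C\Big(J^{-1/4}+J\sqrt{k/m}+\sqrt{G(k)/s}\Big)s.\tag7$$

Choose $J$ so that $CJ^{-1/4}\le\theta/3$. Then choose $\tau\in(0,1]$ so that $CJ\sqrt\tau\le\theta/3$.

If $\tau m\ge1$, take $k=\lfloor\tau m\rfloor\ge\tau m/2$. Lemma 1 gives $G(k)\le28G(m)/\tau$ and $ks\ge C_\theta\tau\kappa D/56$. For large $C_\theta$, the assumptions on $k$ hold and the last term of (7) is at most $\theta s/3$.

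If $\tau m<1$, Lemma 1 gives $s\ge C_\theta\tau\kappa D/28$, which is at least $2D/\theta$ for large $C_\theta$. The expectation to be bounded never exceeds $2D$, so we are done. □

## 5 Uniform convergence at the minimax rate

**Definition 3** *Condition $V(B,\epsilon)$* holds if $B\ge D$ and, for all $P,h,h'$,
$$P(l_h-l_{h'})^2\le B\big(\Delta_P(h)+\Delta_P(h')+\epsilon\big).$$

Conditions of this kind are usually assumed, or derived from convexity. Here one follows from the optimism.

**Lemma 8** *Condition $V(CmG(m),G(m))$ holds for every $m$.*

*Proof.* Write $G=G(m)$ and $s=\Delta_P(h)+\Delta_P(h')+G$. Recall that $D\le CmG$. If $s>2D$, the left side is at most $4D^2\le2Ds$, as required.

Otherwise let $k=\lceil mG/s\rceil\le m$, so that $G(k)\le14s$ by Lemma 1. Since $\mathbf{Var}(l_h-l_{h'})=2\pi\gamma_P(\{h,h'\})^2$, Lemma 3 bounds this variance by
$$C(ks^2+D^2/k)\le C\big(mGs+s^2+D^2s/(mG)\big)\le CmGs.$$
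The squared mean is at most $s^2\le2Ds$. □

We use the following standard peeling argument twice.

**Lemma 9** *Let $W_h$, $h\in H$, be random variables and let $\Delta\ge0$ be a fixed function on $H$. Suppose that $\Pr(\sup_{\Delta(h)\le s}W_h>s/4)\le e^{-s/v}$ for all $s\ge s_0>0$. Then for $s\ge s_0$,*
$$\Pr\Big(\sup_h(2W_h-\Delta(h))>s\Big)\le3e^{-s/v}.$$

*Proof.* If $2W_h-\Delta(h)>s$, let $j\ge0$ be least with $\Delta(h)\le2^js$. Then $W_h>2^js/4$. So the probability is at most $\min(1,\sum_je^{-2^js/v})\le3e^{-s/v}$. □

**Lemma 10** *For each $K\ge1$ there is $C_K$, depending only on $K,\kappa,\Lambda$, such that $T_K(m)\le C_KG(m)$ and, for every $P$,*
$$\Theta_P(K):=\mathbf E\sup_h\big(K(r_h-\hat r_h)-\Delta_P(h)\big)\le C_KG(m).$$
*Moreover $G(m)\le T_3(m)$.*

*Proof.* Fix $\vec z$ with outcomes $\pm1$, and a rule $h_0$ with $\hat\Delta(h_0)\le G(m)$. Put $W_h=\frac K2(S_\sigma(h)-S_\sigma(h_0))$.

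By Lemma 7, $\mathbf E\sup_{\hat\Delta(h)\le s}W_h\le s/8$ for $s\ge C_KG(m)$. By Lemma 8 applied to $P_{\vec z}$, the coefficient vectors in this supremum have squared length at most $CK^2G(m)s$. So by (F3), Lemma 9 applies with $\Delta=\hat\Delta$ and $v=CK^2G(m)$. Integrating its tail bound and using $\mathbf ES_\sigma(h_0)=0$ gives $T_K(m)\le C_KG(m)$.

Now let $P$ be arbitrary. Replace each outcome $y$ by a random sign with mean $y$. The loss is affine in $y$, so this leaves all risks unchanged, and by Jensen's inequality it cannot decrease $\Theta_P(K)$. In particular it cannot decrease $G_P(m)=\Theta_P(1)$. We may therefore assume that the outcomes are $\pm1$.

Let $\hat r'_h$ be the empirical risk on a second, independent sample. Then
$$\Theta_P(K)\le\mathbf E\sup_h\Big((K-\tfrac12)(\hat r'_h-\hat r_h)-\tfrac12(\hat r'_h+\hat r_h)+r^*\Big).$$
Swap corresponding examples of the two samples at random, and split the supremum into two halves with the same distribution. This gives
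$$\Theta_P(K)\le\mathbf E\sup_h\big((2K-1)S_\sigma(h)-\hat r_h+r^*\big)\le T_{2K-1}(m)+G_P(m),$$
and the second bound follows.

Finally, $\Theta_P$ is convex on $[0,\infty)$ and vanishes at 0. Hence $2G_P(m)\le\Theta_P(2)\le T_3(m)+G_P(m)$. □

**Lemma 11** *Suppose $G(m)\le\epsilon$ and Condition $V(B,\epsilon)$ holds. Then for every $P$ and $s\ge C\epsilon$, a sample of size $m$ satisfies*
$$\Pr\Big(\sup_h\big(\Delta_P(h)-2\hat\Delta(h)\big)>3s\Big)\le3e^{-cms/B}.$$

*Proof.* Choose $h_0$ with $\Delta_P(h_0)\le\epsilon$, and let $W_h=(r_h-\hat r_h)-(r_{h_0}-\hat r_{h_0})$. By Lemma 10 with $K=16$, we have $\mathbf E\sup_{H_s(P)}W_h\le s/8$ for $s\ge C\epsilon$.

For $h\in H_s(P)$, the variable $W_h$ is an average of $m$ independent centered terms, bounded by $4D\le4B$ and with variance at most $3Bs$. By Bousquet's inequality (F4), Lemma 9 applies with $v=CB/m$. Outside the event bounded there, every $h$ satisfies
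$$\Delta_P(h)\le\epsilon+W_h+\hat\Delta(h)\le\epsilon+\tfrac12(\Delta_P(h)+s)+\hat\Delta(h).$$
Rearranging gives the result. □

*Proof of Theorem 1.* Apply Lemma 11 with $\epsilon=G(m)$ and $B=CmG(m)$, as Lemma 8 allows. Integrating gives $U(m)\le CG(m)$.

A method returning a rule with $\hat\Delta\le\tau$ has expected regret at most $U(m)+2\tau$. Letting $\tau\to0$ gives $R^*(m)\le U(m)$. With Lemma 2,
$$cG(m)\le R^*(m)\le U(m)\le CG(m).$$
Lemma 10 gives $G(m)\le T_3(m)\le CG(m)$. □

## 6 Sample size bounds at high confidence

A method that rarely fails forces a stronger variance condition. The proof, given in Section 9.3, uses Le Cam's two-point argument at small error probabilities (see [Tsy09] [MVS24]).

**Lemma 12** *Under the hypothesis of Theorem 2, if $\epsilon<\kappa D/8$, then Condition $V(B,\epsilon)$ holds with $B=Cm\epsilon/\ln(1/\delta)$.*

*Proof of Theorem 2.* If $\epsilon\ge\kappa D/8$, every rule has regret at most $2D\le C\epsilon$. So assume otherwise, and take $B$ from Lemma 12.

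We first show that $G(Jm)\le C\epsilon$ for a suitable constant $J$. Let $n_0=Jm$, and consider the following method on $3n_0$ examples. Run the given method on $J$ disjoint blocks of the first third. On the second third, find a rule with $\hat\Delta\le G(n_0)$. Among these $J+1$ candidates, return one with least empirical risk on the last third.

Let $\Delta_{\min}$ be the least regret of a candidate. All $J$ runs fail with probability at most $8^{-J}$, independently of the last candidate. By Theorem 1,
$$\mathbf E\Delta_{\min}\le\epsilon+8^{-J}CG(n_0).$$
Given the candidates, one with regret $t\ge2\Delta_{\min}+\epsilon$ has risk at least $t/2$ above that of the best. The difference of their losses has second moment at most $2Bt$. By Bernstein's inequality, it is returned with probability at most $e^{-cn_0t/B}$. Since $te^{-cn_0t/B}\le CB/n_0$, and $JB/n_0\le C\epsilon$,
$$R^*(3n_0)\le2\mathbf E\Delta_{\min}+\epsilon+CJB/n_0\le C\epsilon+8^{-J}CG(n_0).$$
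Here the constants do not depend on $J$. By Lemmas 1 and 2, the left side is at least $cG(n_0)$. Taking $J$ to be a large constant gives $G(n_0)\le C\epsilon$.

For $n\ge n_0$, apply Lemma 11 at sample size $n$, with $C\epsilon$ in place of $\epsilon$ and with $s$ a large constant times $\epsilon$. The failure probability is at most $3e^{-cns/B}\le3\delta^2\le\delta$. □

## 7 Some examples

Consider first a feedforward net with continuous units and one output in $[-1,1]$, trained with a regular loss. The architecture and the constraints on the weights may be arbitrary. By Theorem 2, no procedure for choosing the weights improves on minimizing the training loss by more than constant factors in accuracy and sample size, in the worst case over distributions. This comparison does not require knowing the capacity of the net.

Next let $H$ consist of the 1-Lipschitz functions from $[0,1]^d$ to $[-1,1]$, where $d\ge3$, with the quadratic loss and $b>1$. On a suitable grid of $m$ points, $H$ realizes all patterns of values $\pm t$ whenever $t\le c_dm^{-1/d}$. Lemma 6 with $g=0$ gives $t\le(e/\kappa)(G(m)+\Lambda t^2)$. Hence $R^*(m)$ is at least of order $m^{-1/d}$. This is the slow rate associated with least squares in [BM93], in contrast with the minimax rate $m^{-2/(2+d)}$ for a correctly specified model. In the agnostic model, every proper method is at least this slow.

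Finally, the main theorems fail when $\kappa=0$.

**Theorem 3** *Take the quadratic loss with actions and outcomes in $[0,1]$. For every $m$ and $0<t\le1/4$ there is a finite space $H$ with $R^*(m)\le2t^2$, and a distribution under which every empirical risk minimizer on $m$ examples has regret at least $t/2$.*

*Proof.* Let $X=\{1,\dots,2m\}$ and $t'=t+t^2$. Let $H$ consist of the constant $t$ and the functions $t'1_S$ with $|S|=m$. For every $y\in[0,1]$, the loss of the action $t$ exceeds that of $0$ or of $t'$ by at most $2t^2$. So always returning the constant gives regret at most $2t^2$.

Now let $x$ be uniform and $y=1$. Some $S$ contains all the sampled instances, and $t'1_S$ has strictly smaller empirical risk than the constant. So every empirical risk minimizer has the form $t'1_S$. Its regret is
$$\tfrac12+\tfrac12(1-t')^2-(1-t)^2\ge t-2t^2\ge t/2.\qquad□$$

## 8 Conclusion

For regular losses, the worst case amount by which a space overfits determines, up to constants, how well it can be learned properly. Uniform convergence of regrets holds at that rate, and empirical risk minimization attains it.

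Several limitations remain. The constants are much too large for numerical use. The comparison is between worst cases over distributions, and says nothing about optimality at a particular distribution. We measure regret additively and do not treat the relative metric $d_\nu$ of [Hau92]; see [HLZ24] for limits of empirical risk minimization when the optimal risk is small. Finally, the proof uses both that actions are scalars and that the loss is affine in the outcome. We have not proved an analogue for several outputs, or for other losses such as Huber's.

## 9 Appendix

### 9.1 Standard inequalities

For (F1) and (F2) see [LT91], for (F3) see [BLM13], for (F4) see [Bou02], and for (F5) and (F6) see [Tsy09]. Below, $T$ is a bounded subset of $\mathbb R^m$.

**(F1)** If $\zeta_1,\dots,\zeta_N$ are centered and jointly Gaussian, with $\mathbf E(\zeta_i-\zeta_j)^2\ge a^2$ for $i\ne j$, then $\mathbf E\max_i\zeta_i\ge ca\sqrt{\ln N}$.

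**(F2)** If each $\phi_i$ is $L$-Lipschitz, then $\mathbf E\sup_{t\in T}\sum_i\sigma_i\phi_i(t_i)\le L\,\mathbf E\sup_{t\in T}\sum_i\sigma_it_i$. The last expectation is at most $\sqrt{\pi/2}$ times its value with independent standard Gaussians in place of the signs.

**(F3)** Let $W=\sup_{t\in T}\sum_i\sigma_it_i$, where $\sum_it_i^2\le v$ on $T$. Then $\mathbf Ee^{\lambda(W-\mathbf EW)}\le e^{2\lambda^2v}$ for $\lambda\ge0$. Hence $\Pr(W>\mathbf EW+a)\le e^{-a^2/8v}$ for $a>0$. For $N$ such variables, $\mathbf E\max_jW_j\le\max_j\mathbf EW_j+\sqrt{8v\ln N}$.

**(F4)** Let $W=\sup_f\frac1m\sum_if(z_i)$, with the $z_i$ independent and identically distributed. Suppose the supremum is over a countable class of centered functions with $|f|\le b$ and variance at most $v$. Then for $a>0$,
$$\Pr(W\ge\mathbf EW+a)\le\exp\Big(-\frac{ma^2}{2v+4b\,\mathbf EW+2ba/3}\Big).$$

**(F5)** Suppose one of $N$ distributions, chosen uniformly, can be identified with probability at least $1/2$ from $t$ independent draws. If each has Kullback–Leibler divergence at most $a$ relative to one fixed distribution, then $\frac12\ln N\le ta+\ln2$.

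**(F6)** Let $\alpha(P,Q)=\int\sqrt{dP\,dQ}$. If a test between $P$ and $Q$ based on $m$ draws has both error probabilities at most $\delta$, then $\alpha(P,Q)^{2m}\le4\delta$.

### 9.2 Proof of Lemma 3

Let $\beta=1/4D$. For $v\in\mathbb R^F$ put $M(v)=\beta^{-1}\ln\sum_he^{\beta v_h}$, so that
$$\max_hv_h\le M(v)\le\max_hv_h+4D\ln|F|.$$
Let $f$ be the centered random vector with coordinates $f_h=r_h(P)-l_h(z)$, where $z\sim P$. Let $\zeta$ be a centered Gaussian vector with the same covariance. We claim that for every fixed $v$,
$$\mathbf EM(v+\zeta/2)\le\mathbf EM(v+f).\tag8$$

Let $\pi$ be the probability vector proportional to $(e^{\beta v_h})$, and write $\bar w=w-\sum_h\pi_hw_h$, the scalar being subtracted from every coordinate. For any centered random vector $w$,
$$\mathbf EM(v+w)-M(v)=\beta^{-1}\mathbf E\ln\sum_h\pi_he^{\beta\bar w_h}.$$
By (1), $|\beta\bar f_h|\le1$. Put $V_h=\mathbf E\bar f_h^2=\mathbf E\bar\zeta_h^2$ and $V=\sum_h\pi_hV_h$.

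We have $e^x\ge1+x+x^2/3$ on $[-1,1]$ and $\ln(1+x)\ge3x/4$ on $[0,1/3]$. Therefore
$$\mathbf E\ln\sum_h\pi_he^{\beta\bar f_h}\ge\beta^2V/4.$$
By Jensen's inequality, and since $e^x\le1+2x$ on $[0,1/8]$,
$$\mathbf E\ln\sum_h\pi_he^{\beta\bar\zeta_h/2}\le\ln\sum_h\pi_he^{\beta^2V_h/8}\le\beta^2V/4.$$
This proves (8).

Now take a sum of $k$ independent copies of $\zeta/2$, and replace them one at a time by independent copies of $f$. By (8) and (5),
$$\tfrac12\sqrt k\,\gamma_P(F)\le k(s+G(k))+4D\ln|F|.\qquad□$$

### 9.3 Proof of Lemma 12

Let $L=\ln(1/\delta)$. For two distributions define
$$\Gamma(P,Q)=\inf_h\big(\Delta_P(h)+\Delta_Q(h)\big)=2r^*\big(\tfrac{P+Q}2\big)-r^*(P)-r^*(Q).$$
If $\Gamma(P,Q)>2\epsilon$, no rule is $\epsilon$-optimal for both, so the given method yields a test between them. By (F6), $\alpha(P,Q)^{2m}\le4\delta\le e^{-L/3}$.

Choose $x$ at which the values of $H$ spread over a length greater than $D/2$. Let $Q_\pm$ be concentrated on $x$, with outcomes $\pm1$ having mean $\pm(1-\kappa/2)$. As a function of the action, the risk has slope at most $-\kappa/2$ under $Q_+$ and at least $\kappa/2$ under $Q_-$. Hence
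$$\Gamma(Q_+,Q_-)\ge\kappa D/4>2\epsilon.$$
Since $\alpha(Q_+,Q_-)^2\ge3\kappa/4$, it follows that $L\le Cm$. We can therefore choose $\eta=cL/m\le1$ such that
$$\alpha(P,Q)\ge1-\eta\quad\text{implies}\quad\Gamma(P,Q)\le2\epsilon.\tag9$$

Now fix any $P$ and a function $w$ with $Pw=0$ and $|w|\le1-\kappa/2$. For $|t|\le1$, let $P_t$ have density $1+tw\ge\kappa/2$ with respect to $P$. For integers $|i|<j$,
$$1-\alpha\big(P_{(i-1)/j},P_{(i+1)/j}\big)\le\frac{Pw^2}{\kappa j^2}.$$
Take the least $j\ge1$ that makes the right side at most $\eta$. Summing second differences of $t\mapsto r^*(P_t)$ and using (9), we get
$$\Gamma(P_{-1},P_1)=\sum_{|i|<j}(j-|i|)\,\Gamma\big(P_{(i-1)/j},P_{(i+1)/j}\big)\le2\epsilon j^2\le C\epsilon\Big(1+\frac{Pw^2}\eta\Big).\tag{10}$$
Applied to the pair $Q_\pm$, this gives $D\le C\epsilon/\eta$.

Finally let $f=l_{h'}-l_h$ and $w=\lambda(f-Pf)$, where $\lambda=c\eta/\epsilon$. If $c$ is small, the bound on $D$ ensures $|w|\le1/2$. Bounding $r^*(P_1)$ by the risk of $h$, and $r^*(P_{-1})$ by the risk of $h'$, gives
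$$\Gamma(P_{-1},P_1)\ge\lambda\mathbf{Var}(f)-\Delta_P(h)-\Delta_P(h').$$
If $c$ is small enough, the right side of (10) is at most $C\epsilon+\lambda\mathbf{Var}(f)/2$. Hence
$$\mathbf{Var}(f)\le C\frac\epsilon\eta\big(\Delta_P(h)+\Delta_P(h')+\epsilon\big).$$
Also $(Pf)^2\le2D(\Delta_P(h)+\Delta_P(h'))$. Thus Condition $V(B,\epsilon)$ holds with $B=C\epsilon/\eta=Cm\epsilon/L$. □
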